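# Co-jump networks from reciprocal contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stock co-jump networks can be produced by contagion. In our model, news hits at most $s$ stocks, and jumps spread through independent two-way links of an arbitrary weighted network. We prove that, for all contagion strengths outside a set of logarithmic measure $\varepsilon$, the co-jump probabilities per news event are within average error $3s\varepsilon$ of those of a Degree-Corrected Block Model with Dependent Multivariate Poisson edges (DCBM-DMP) with at most $\exp(C\log^2(1/\varepsilon))$ communities. The bound depends neither on the number of stocks nor on the network. With one-way links, $\exp(c/\varepsilon^2)$ communities can be necessary. For a fixed number of comparably sized communities with jump rates bounded below, we also characterize the co-jump intensity matrices that two-way contagion can generate in a large market away from tipping points.

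*JEL classification:* C14, C38, C58

*Keywords:* Co-jumps; Contagion; Block model; Percolation; Regularity lemma

## 1. Introduction

### 1.1. Co-jumps and contagion

Stock prices often jump together, and there are two standard explanations. The first is common news, which reaches many firms directly; see, for example, Bollerslev et al. (2008). The second is contagion, in which one jump triggers others. Aït-Sahalia et al. (2015) model contagion with mutually exciting jump processes. Aubrun et al. (2024) argue from one-minute data that a significant fraction of co-jumps is of this kind. Telling the two explanations apart is an old problem (Forbes and Rigobon, 2002).

Ding et al. (2024) collect pairwise co-jump counts into a network and model it by the DCBM-DMP. They prove that a spectral algorithm recovers the communities, and they find five to seven communities among S&P 500 stocks. In their analysis the block structure is an assumption.

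Why should a co-jump network have this structure? A cascade that finishes within one sampling interval is recorded as a co-jump, and the links along which it travels need not resemble a block model. We ask whether contagion nevertheless produces one, and with how many communities.

### 1.2. Block models and percolation

The independent cascade model (Kempe et al., 2003) with symmetric transmission probabilities is bond percolation. Its large clusters are well understood on structured networks. Bollobás et al. (2007) treat random graphs generated by a kernel, and Franchi and Newman (2026) treat block models. Alon et al. (2004) treat expanders, and Bollobás et al. (2010) treat dense graphs. Easo and Hutchcroft (2021) settle supercritical uniqueness of the giant cluster on finite transitive graphs.

Less is known for arbitrary networks. Aldous (2016) studies the time at which a large cluster emerges, and Christoph et al. (2026) locate a critical probability through the spectral radius. Gladkov and Zimin (2024) and Gladkov (2024) prove inequalities for connections among a few vertices. None of these results describes the matrix of connection probabilities by a small number of blocks.

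The general tool for block approximation is the weak regularity lemma of Frieze and Kannan (1999). It uses $\exp(O(1/\varepsilon^2))$ blocks for error $\varepsilon$ in the cut norm, which is weaker than the entrywise norm used here.

### 1.3. Our contributions

First, we prove a regularity lemma for percolation. On every finite weighted network, and at most contagion strengths, $\exp(C\log^2(1/\varepsilon))$ communities describe the co-jump probabilities of each fixed order up to average error $O(\varepsilon)$. News is assumed to hit a bounded number of stocks directly, but one partition works for every distribution of such news. We know of no earlier subexponential bound without assumptions on the network.

Second, we show that reciprocity is the reason. One-way contagion from a single stock can require $\exp(c/\varepsilon^2)$ communities, and so can common news. Two-way contagion can require $c\varepsilon^{-1/2}$ communities. We do not know whether a polynomial number always suffices.

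Third, we determine which DCBM-DMPs with a fixed number of communities are limits of two-way contagion away from tipping points. The answer is an explicit condition on the intensity matrix, and some DCBM-DMPs violate it.

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. All proofs are in Appendix A.

We write $V=\{1,\dots,N\}$ and $\mu(V')=|V'|/N$ for $V'\subset V$. A cluster is a connected component, and $C_i$ is the cluster of $i$. We write $i\leftrightarrow j$ if $j\in C_i$, and use the same symbol for connections between sets.

## 2. Setting and main results

### 2.1. Co-jump networks

As in Ding et al. (2024), events arrive according to a Poisson process with rate $\theta_{latent}$. At each event, an independent copy of a random set $X\subset V$ jumps. Let $x_i=\mathbb 1_{\{i\in X\}}$. The co-jump matrix $\mathbf A$ holds jump counts per unit time on its diagonal and co-jump counts per unit time elsewhere, so
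$$\mathbb E(\mathbf A)=\theta_{latent}\mathbf M,\qquad M_{ij}=\mathbb E(x_ix_j).$$
A DCBM-DMP has communities $V^{(1)},\dots,V^{(K)}$ with labels $g_i$, and
$$\mathbb E(A_{ii})=\theta_i,\qquad \mathbb E(A_{ij})=\theta_i\theta_jP_{g_ig_j}\quad(i\ne j).$$
We compare models with the same $\theta_{latent}$ by
$$d(\mathbf M,\widetilde{\mathbf M})=\frac1N\sum_i|M_{ii}-\widetilde M_{ii}|+\frac1{N^2}\sum_{i\ne j}|M_{ij}-\widetilde M_{ij}|.$$

An *all-or-nothing model* has jump indicators $\widetilde x_i=\xi_{g_i}\zeta_i$. Here $\boldsymbol\xi$ is a random vector in $\{0,1\}^K$, and the $\zeta_i\sim\text{Bernoulli}(u_i)$ are independent of each other and of $\boldsymbol\xi$. With $Q_{k\ell}=\mathbb E(\xi_k\xi_\ell)$, this is a DCBM-DMP with
$$\theta_i=\theta_{latent}\,u_iQ_{g_ig_i},\qquad P_{k\ell}=\frac{Q_{k\ell}}{\theta_{latent}Q_{kk}Q_{\ell\ell}}.$$
Zero rates are allowed, with $0/0=0$.

### 2.2. Modeling contagion

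Let $w_{ij}=w_{ji}\ge0$ be arbitrary finite weights, and let $\lambda>0$ be the contagion strength.

**Assumption 1** (Reciprocal contagion). At each event, the active links form an undirected graph $\omega=\omega_\lambda$ on $V$. It contains each pair $\{i,j\}$ independently with probability $p_{ij}=1-e^{-\lambda w_{ij}}$.

**Assumption 2** (Local news). At each event, news hits a random set $S$ of at most $s$ stocks, where $s\ge1$. The set $X$ is the union of the clusters of $\omega$ that meet $S$. The seeds $S$ may depend on $\omega$ in any way.

### 2.3. The number of communities

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1/2]$, every $N$ and every symmetric $(w_{ij})$, there is a set $\Lambda\subset(0,\infty)$ with $\int_\Lambda d\lambda/\lambda\le\varepsilon$ such that each $\lambda\notin\Lambda$ admits a vector $\mathbf u\in[0,1]^N$ and a partition of $V$ into*
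$$K\le\exp\big(C\log^2(1/\varepsilon)\big)$$
*communities for which the following holds. Under Assumptions 1–2, for every $s$ and every law of the seeds, some all-or-nothing model with these communities and this $\mathbf u$ satisfies*
$$\frac1{N^q}\sum_{i_1,\dots,i_q\ \mathrm{distinct}}\big|\mathbb E(x_{i_1}\cdots x_{i_q})-\mathbb E(\widetilde x_{i_1}\cdots\widetilde x_{i_q})\big|\le qs\varepsilon\quad\text{for all }q\ge1.\tag{2.1}$$
*In particular, $d(\mathbf M,\widetilde{\mathbf M})\le3s\varepsilon$.*

**Remark 2.1.** Taking $S=\{j\}$ and $q=1$ gives a statement about percolation alone. For $\lambda\notin\Lambda$ there are numbers $c_{kj}\in[0,1]$ such that
$$\max_j\frac1N\sum_i\big|\mathbb P(i\leftrightarrow j)-u_ic_{g_ij}\big|\le\varepsilon .$$

**Remark 2.2.** The content of the theorem is the growth rate of $K$. Our constant $C$ is large, so the theorem does not predict the five or seven communities found in data. The error is absolute, so it is informative when a nonnegligible share of events produces large cascades. We do not claim that the approximating model meets the balance and eigenvalue conditions that Ding et al. (2024) use for estimation.

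### 2.4. Block models that contagion can generate

We now fix the number of communities and let $N\to\infty$.

**Assumption 3.** The number $K$, the rate $\theta_{latent}$ and the matrix $\mathbf P$, whose entries are positive, are fixed. For all large $N$ we are given a DCBM-DMP with these parameters, with $\theta_i\ge c_0$ and $|V^{(k)}|\ge c_0N$ for a constant $c_0>0$.

Let $\chi_N(\lambda)=N^{-2}\sum_{i,j}\mathbb P(i\leftrightarrow j)$ for a sequence of contagion networks. We absorb their strengths into the weights, so that $\lambda=1$.

**Assumption 4** (No tipping point). $\lim_{\eta\downarrow0}\limsup_{N}\,[\chi_N(1+\eta)-\chi_N(1)]=0$.

**Remark 2.3.** Each $\chi_N$ is nondecreasing. By Helly's theorem, every sequence of networks has a subsequence along which the corresponding condition holds at all but countably many strengths.

We say that the models in Assumption 3 are *generated by contagion* if their distance $d$ to some sequence of models satisfying Assumptions 1, 2 and 4, with $s$ fixed, tends to zero.

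**Theorem 2.2.** *Under Assumption 3, the models are generated by contagion if and only if there is a random vector $\boldsymbol\xi\in\{0,1\}^K$ with*
$$\mathbb E(\xi_k\xi_\ell)=\frac{P_{k\ell}}{\theta_{latent}P_{kk}P_{\ell\ell}}\qquad(1\le k,\ell\le K).\tag{2.2}$$
*In every generating sequence, the distance from $\mu(X\cap V^{(k)})$ to the two-point set $\{0,\ P_{kk}N^{-1}\sum_{i\in V^{(k)}}\theta_i\}$ tends to zero in probability.*

**Remark 2.4.** Condition (2.2) implies $P_{k\ell}\le\min(P_{kk},P_{\ell\ell})$, because $\xi_k\xi_\ell\le\min(\xi_k,\xi_\ell)$. Ding et al. (2024) report that their estimated diagonal entries exceed the off-diagonal ones, which agrees with this restriction. We have not tested (2.2) on data.

## 3. Examples

### 3.1. The role of reciprocity

In *one-way contagion*, each ordered pair $(i,j)$ is active independently with probability $1-e^{-\lambda w_{ij}}$, and $X$ is the set of stocks reachable from the seeds.

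**Proposition 3.1.** *Fix an integer $D\ge1$. For arbitrarily large $N$, there are networks with one seed for which the following statements hold at every $\lambda\ge1$.*

*(a) For a one-way network, every DCBM-DMP within distance $1/(60\sqrt D)$ has at least $e^{D/8}/3$ communities.*

*(b) For a reciprocal network, every DCBM-DMP within distance $1/(3D^2)$ has more than $D/2$ communities.*

In part (a), stocks have $D$ binary characteristics, and each event moves the stocks that share one of them. The same network can therefore be produced by common news.

### 3.2. A block model that needs another mechanism

Take $\theta_{latent}=1$ and two communities of equal size. At each event, toss a fair coin. Given the coin, stocks jump independently, with probabilities $(3/4,1)$ in the two communities after heads and $(1/4,0)$ after tails. This is a DCBM-DMP with
$$\theta_i=1/2,\qquad P_{11}=5/4,\qquad P_{12}=3/2,\qquad P_{22}=2.$$
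Since $P_{12}>P_{11}$, it is not generated by contagion in the sense of Section 2.4.

### 3.3. Splitting by market jumps

Ding et al. (2024) build one network from the events at which the market jumps and another from the remaining events. To obtain either one, set $S=\emptyset$ at the discarded events, which Assumption 2 allows. Hence the same partition and the same $\mathbf u$ in Theorem 2.1 serve both networks. Only the law of $\boldsymbol\xi$ changes.

## 4. Conclusion

Reciprocal contagion from local news produces, at most strengths, an approximate DCBM-DMP with quasi-polynomially many communities, whatever the underlying network. One-way contagion and common news need not do so. Away from tipping points, reciprocal contagion also restricts the intensity matrix in a way that can be checked. We leave open whether the bound on $K$ can be made polynomial and whether the exceptional strengths can be removed.

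## Appendix A. Proofs

The communities are obtained by cutting the large clusters of an independent copy of $\omega$ into nested cells. Lemma A.2 shows that a cell rarely meets two large clusters of $\omega$. This lets us write the event that a stock belongs to a large cascade as a chain of events, one for each scale. Lemma A.3 shows that non-adjacent scales are nearly independent. Lemma A.4 then shows that the two ends of the chain nearly decouple.

We use two classical inequalities for increasing events $F,F'$ of independent edges. Harris (1960) gives $\mathbb P(F\cap F')\ge\mathbb P(F)\mathbb P(F')$. Van den Berg and Kesten (1985) show that the probability that $F$ and $F'$ are certified by disjoint sets of open edges is at most $\mathbb P(F)\mathbb P(F')$.

Several other ideas are borrowed. Lemma A.1 is standard. Lemma A.2 uses sprinkling, a hybrid of two configurations as in Gladkov and Zimin (2024), and the sampling argument of Karger et al. (1995). The aim of Lemma A.4, loss of memory across scales, goes back to Kesten (1986).

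### A.1. Four lemmas

**Lemma A.1.** *Let $b\ge1$ be an integer. Any set of at least $b$ vertices of a finite tree can be partitioned into groups, of sizes between $b$ and $3b$, that lie in pairwise edge-disjoint subtrees.*

*Proof.* Root the tree. While at least $b$ of the given vertices are unassigned, take a deepest vertex $v$ with at least $b$ unassigned vertices at or below it. Each branch below $v$ holds fewer than $b$ of them. Collect branches one at a time, and then $v$ if necessary, until at least $b$ unassigned vertices are collected.

These vertices form a group of size less than $2b$, whose subtree consists of $v$ and the collected branches. Delete those branches and keep $v$. At the end, add the fewer than $b$ remaining vertices to the last group, and add the remaining tree to its subtree. ∎

To *split a graph at size $b$* is to apply Lemma A.1, by a fixed rule, to a spanning tree of each cluster with at least $b$ vertices.

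For a family $\mathcal Z$ of disjoint nonempty subsets of $V$, called cells, put
$$\langle f\rangle_{\mathcal Z}=\sum_{Z\in\mathcal Z}\frac1{N|Z|}\sum_{i,j\in Z}f(i,j).$$
This weighting of pairs is symmetric and gives each covered vertex marginal weight $1/N$.

A sample $B$ of *$m$ landmarks* consists of $m$ independent uniform vertices, independent of all graphs and seeds. We write $R$ for the union of the clusters of $\omega$ that meet $B$. The set $X\setminus R$ consists of at most $s$ clusters that miss $B$. If $\sigma$ is the largest $\mu$-measure of such a cluster, then
$$\mu(X\setminus R)\le s\sigma,\qquad \mathbb E(\sigma^2)\le\mathbb E\sum_{\text{clusters }C'}\mu(C')^2\big(1-\mu(C')\big)^m\le1/m.\tag{A.1}$$

Define
$$\Phi_m(\lambda)=\frac1N\sum_i\mathbb E\log\big(1+m\mu(C_i)\big),\qquad\Delta_m(\lambda,\eta)=\Phi_m((1+\eta)\lambda)-\Phi_m(\lambda).$$
By the monotone coupling in $\lambda$, the quantity $\Delta_m$ is nonnegative and nondecreasing in $m$. Moreover,
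$$\Delta_m(\lambda,\eta)\le m[\chi_N((1+\eta)\lambda)-\chi_N(\lambda)],\qquad\int_0^\infty\Delta_m(\lambda,\eta)\frac{d\lambda}\lambda\le\eta\log(1+m).\tag{A.2}$$
The second bound holds because $\Phi_m$ is nondecreasing with values in $[0,\log(1+m)]$.

**Lemma A.2.** *Let $\widetilde\omega$ be an independent copy of $\omega$. Let $\mathcal Z$ be a family of cells with $\mu(Z)\le\kappa$ that lie in pairwise edge-disjoint subtrees of $\widetilde\omega$, all determined by $\widetilde\omega$. Then, for $m$ landmarks and $\eta\in(0,1]$,*
$$\mathbb E\big\langle\mathbb 1_{\{i,j\in R,\ i\not\leftrightarrow j\text{ in }\omega\}}\big\rangle_{\mathcal Z}\le\frac{\kappa m}{\eta^2}+6\Delta_m(\lambda,\eta).$$

*Proof.* Let $E_R$ be the set of pairs with an endpoint in $R$. Exploring the clusters of $B$ reveals only the pairs in $E_R$. Let $\omega^*$ equal $\omega$ on $E_R$ and $\widetilde\omega$ elsewhere. Then $(B,\omega^*)$ has the law of $(B,\omega)$, and the two graphs have the same clusters meeting $B$. Given $(B,\omega^*)$, the edges of $\widetilde\omega$ in $E_R$ are still independent with their original probabilities.

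Retain each edge of $\widetilde\omega$ in $E_R$ independently with probability $\eta$. Since $\eta p_{ij}\le1-e^{-\eta\lambda w_{ij}}$, the retained edges can be enlarged to a copy $\omega'$ of $\omega_{\eta\lambda}$ that is independent of $(B,\omega^*)$. Thus $\omega^+=\omega^*\cup\omega'$ has the law of $\omega_{(1+\eta)\lambda}$.

Condition on $(B,\omega,\widetilde\omega)$. Start from $\omega^*$ and visit the cells in order, adding the retained edges of each subtree. Call a cell *fresh* if, when it is visited, its subtree contains two vertices of $R$ that are not yet connected.

In a fresh cell, the subtree contains a path between two such vertices whose interior avoids $R$. All edges of this path, except possibly the first and last, already belong to $\omega^*$. By edge-disjointness, the retention coins of the first and last edges have not been examined. So, with conditional probability at least $\eta^2$, the number of components meeting $B$ decreases. This can happen at most $m$ times. Hence the expected number of fresh cells is at most $m/\eta^2$, and they contribute at most $\kappa m/\eta^2$.

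In any other cell, all vertices of $R$ are connected in $\omega^+$. If two of them lie in different clusters of $\omega^*$, the smaller cluster at least doubles in size from $\omega^*$ to $\omega^+$. These cells therefore contribute at most
$$\frac2N\sum_i\mathbb P(i\in R,\ C_i\text{ at least doubles}).$$
Given $(\omega^*,\omega^+)$, the probability that $i\in R$ is at most $\min(1,y)$, where $y=m\mu(C_i)$ in $\omega^*$. Since $\min(1,y)\le3\log\frac{1+2y}{1+y}$, the display is at most $6\Delta_m(\lambda,\eta)$. ∎

For the next lemma, split $\omega$ at size $b$. Call the resulting groups, together with the clusters of fewer than $b$ vertices, *pieces*. They partition $V$, have at most $3b$ vertices each, and lie in edge-disjoint subtrees of $\omega$. A vertex is *bad* if its piece has at least $b$ vertices and misses $B$. Averaged over $m$ landmarks, a given vertex is bad with probability at most $e^{-mb/N}$.

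**Lemma A.3.** *Fix $B$ and two sets $D_1,D_2\subset V$. For $e=1,2$, let $F^{(e)}$ be an intersection of events $\{W\leftrightarrow B'\}$ with fixed $W\subset D_e$ and $B'\supset B$. Then*
$$0\le\operatorname{Cov}\big(\mathbb 1_{F^{(1)}},\mathbb 1_{F^{(2)}}\big)\le\mathbb P\big(D_1\cup D_2\text{ has a bad vertex, or a piece meets both }D_1\text{ and }D_2\big).$$

*Proof.* The lower bound is Harris's inequality. Suppose that $v$ is not bad and $v\leftrightarrow B'$. Its piece either contains a point of $B$ or is the whole cluster of $v$. In both cases, the subtree of that piece connects $v$ to $B'$. So, outside the event on the right, if both events occur then they are certified by disjoint sets of open edges. The van den Berg–Kesten inequality gives the upper bound. ∎

**Lemma A.4.** *Let $n\ge2$ be even. Let $F_0,\dots,F_{n-1}\in\{0,1\}$ and $F_n\in[0,1]$ be random variables, and write $F_I=\prod_{a\in I}F_a$. Suppose that $|\operatorname{Cov}(F_I,F_J)|\le\gamma$ whenever $I\subset\{0,\dots,t-1\}$ and $J\subset\{t+1,\dots,n\}$ for some $t$. Put $u=\mathbb P(F_0=1\mid F_1\cdots F_{n-1}=1)$, with $u=0$ if the condition has probability zero. Then*
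$$\big|\mathbb E[(F_0-u)F_1\cdots F_n]\big|^2\le2^{-n/2}+2^{n+2}\gamma.$$

*Proof.* Let $(F_a')$ be an independent copy of the sequence, and put $H_a=F_aF'_a$ and $h_a=\mathbb EH_a$. The expectation in the statement is at most $z=\mathbb E(F_1\cdots F_{n-1})$ in absolute value. Its product with $z$ equals
$$\tau=\mathbb E[(F_0-F_0')H_1\cdots H_{n-1}F_n].$$
It therefore suffices to bound $|\tau|$.

Let $O=\{1,3,\dots,n-1\}$. For $I\subset O$, removing one index at a time gives $|\mathbb EF_I-\prod_{a\in I}\mathbb EF_a|\le n\gamma/2$. Hence
$$\Big|\mathbb E\prod_{a\in I}H_a-\prod_{a\in I}h_a\Big|\le n\gamma.\tag{A.3}$$
In particular, $|\tau|\le\prod_{a\in O}h_a+n\gamma$.

For a second bound, substitute into $\tau$ the identity
$$H_1\cdots H_{n-1}=\sum_{t=1}^{n-1}\Big(\prod_{1\le a<t}(H_a-1)\Big)H_{t+1}\cdots H_{n-1}+\prod_{a=1}^{n-1}(H_a-1).$$
In the $t$th term, the factor $(F_0-F_0')\prod_{1\le a<t}(H_a-1)$ has mean zero, because exchanging the two copies changes its sign. It is a signed sum of $2^t$ monomials $F_IF'_{I'}$ with indices below $t$. Each monomial has covariance at most $2\gamma$ in absolute value with $H_{t+1}\cdots H_{n-1}F_n$. These terms contribute at most $2^{n+1}\gamma$ in total.

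By (A.3), the last term contributes at most
$$\mathbb E\prod_{a\in O}(1-H_a)\le\prod_{a\in O}(1-h_a)+2^{n/2}n\gamma .$$
Combining the two bounds,
$$|\tau|\le\min\Big\{\prod_{a\in O}h_a,\ \prod_{a\in O}(1-h_a)\Big\}+2^{n+2}\gamma .$$
The minimum is at most $\prod_{a\in O}\sqrt{h_a(1-h_a)}\le2^{-n/2}$. ∎

### A.2. Proof of Theorem 2.1

We construct the partition and $\mathbf u$ so that, for every law of the seeds, there is a random vector $\boldsymbol\xi\in\{0,1\}^K$, defined jointly with $(\omega,S)$, satisfying
$$\frac1N\sum_i\big|\mathbb E[(x_i-u_i\xi_{g_i})\Gamma]\big|\le s\varepsilon\quad\text{for every random variable }\Gamma\in[0,1].\tag{A.4}$$
This implies (2.1). Indeed, replace the factors $x_{i_a}$ by $u_{i_a}\xi_{g_{i_a}}$ one at a time, taking $\Gamma$ to be the product of the other factors.

**Step 1: Parameters.** Let $n$ be the least positive multiple of 8 with $6\cdot2^{-n/8}\le\varepsilon$. For $1\le t\le n$, set
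$$r=2^n,\qquad\alpha=2^{-40n},\qquad\eta=\alpha^3,\qquad K_t=\alpha^{-8(n-t+1)},\qquad m_t=\alpha^7K_t .$$
Then $m_t=K_{t+1}/\alpha$ for $t<n$, $m_n=1/\alpha$, and $K_1=2^{320n^2}$.

If $N\le K_1$, take singleton communities with $u_i=1$ and $\xi_i=x_i$. Assume from now on that $N>K_1$.

Let $\Lambda=\{\lambda:\Delta_{m_1}(\lambda,\eta)>\alpha\}$. By (A.2), its logarithmic measure is at most $\alpha^2\log(1+m_1)\le\varepsilon$. Fix $\lambda\notin\Lambda$, so that $\Delta_{m_t}(\lambda,\eta)\le\alpha$ for all $t$.

**Step 2: Construction.** The following auxiliary objects are drawn independently of $(\omega,S)$.

- *Cells.* Put $b_t=\lceil N/K_t\rceil$. Split an independent copy $\widetilde\omega$ at size $b_n$, obtaining a partition $\mathcal Z_n$ of a set $U\subset V$. For $t=n-1,\dots,1$, apply Lemma A.1 with size $b_t$ to each cell of $\mathcal Z_{t+1}$ inside its subtree, obtaining $\mathcal Z_t$. Each $\mathcal Z_t$ has at most $K_t$ cells. They have measure at most $6/K_t$ and lie in edge-disjoint subtrees. Let $Z_t(i)$ be the cell of $\mathcal Z_t$ containing $i\in U$.
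- *Lists.* For every level and every cell at that level, draw an independent list of $r$ independent uniform points of the cell. For $i\in U$, let $W_t$ be the list of $Z_t(i)$, and let $W_0=\{i\}$.
- *Landmarks.* Draw $m_1$ landmarks, and let $B_t$ consist of the first $m_t$. The corresponding unions of clusters of $\omega$ satisfy $R_1\supset\dots\supset R_n$.

In the rest of this proof, $\mathbb P$, $\mathbb E$ and $\operatorname{Cov}$ are conditional on these objects, and $\overline{\mathbb E}$ averages over them.

Let $X'=X\cap R_n$, which is a union of clusters. For $i\in U$, define
$$F_t=\mathbb 1_{\{W_t\leftrightarrow B_{t+1}\}}\quad(0\le t<n),\qquad G=\mathbb 1_{\{W_n\cap X'\ne\emptyset\}},\qquad\xi=F_1\cdots F_{n-1}G,$$
and let $u_i=\mathbb P(F_0=1\mid F_1\cdots F_{n-1}=1)$, with the convention of Lemma A.4. The variable $\xi$ depends on $i$ only through $Z_1(i)$. Neither the cells nor $u_i$ depend on the law of the seeds.

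**Step 3: A chain of events.** Let $\mathcal E_i$ be the event that, for some $1\le t\le n$, one of the following occurs:

(a) $i\in R_n$ and $W_t$ misses $R_n$;

(b) a point of $W_{t-1}\cap R_t$ and a point of $W_t\cap R_t$ lie in different clusters.

We claim that $\mathbb 1_{\{i\in X'\}}=F_0\xi$ outside $\mathcal E_i$.

Suppose that $i\in X'$. Since (a) fails, every $W_t$ meets $R_n$, so every $F_t$ equals one. Since (b) fails, $W_t$ meets $X'$ whenever $W_{t-1}$ does. By induction, $G=1$.

Conversely, suppose that $F_0\xi=1$. Then $W_n$ meets $X'$. If $W_t$ meets $X'\subset R_t$, then so does $W_{t-1}$, because it meets $R_t$ and (b) fails. By downward induction, $i\in X'$.

To bound the probability of (a), consider a cell $Z$ of which a fraction $y$ lies in $R_n$. It contributes $\mu(Z)y(1-y)^r\le\mu(Z)/r$ to the average over $i$.

For (b), give each $i\in U$ weight $1/N$. A point of $W_{t-1}$ and a point of $W_t$ then form a pair with the weighting $\langle\cdot\rangle_{\mathcal Z_t}$. Lemma A.2 bounds the weight of violating pairs by $6m_t/(K_t\eta^2)+6\alpha=12\alpha$. Hence
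$$\overline{\mathbb E}\,\frac1N\sum_{i\in U}\mathbb P(\mathcal E_i)\le\frac nr+12nr^2\alpha\le2^{-n/4}.\tag{A.5}$$

**Step 4: Near independence.** Given $\Gamma$, put $F_n=G\Gamma$. Fix $1\le t<n$, $I\subset\{0,\dots,t-1\}$ and $J\subset\{t+1,\dots,n\}$. We display the dependence of $F_I$ on $i$. The variable $F_J$ is the same for all $i$ in one cell $Z\in\mathcal Z_{t+1}$.

Choose signs that make all the covariances nonnegative. The Cauchy–Schwarz inequality then gives
$$\sum_{i\in Z}|\operatorname{Cov}(F_I(i),F_J)|\le\Big(\sum_{i,j\in Z}|\operatorname{Cov}(F_I(i),F_I(j))|\Big)^{1/2}.$$
The variable $F_I(i)$ involves only the at most $nr$ points of $D(i)=W_0\cup\dots\cup W_{t-1}$, and only landmark sets that contain $B_t$.

Apply Lemma A.3 to $D(i)$ and $D(j)$, with $B=B_t$ and $b=\lceil N\alpha^{1/2}/K_{t+1}\rceil$. Let $\beta_t$ be the $\langle\cdot\rangle_{\mathcal Z_{t+1}}$-average of the probability in that lemma. Summing over cells and using Cauchy–Schwarz again,
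$$\frac1N\sum_{i\in U}|\operatorname{Cov}(F_I(i),F_J)|\le\beta_t^{1/2}.\tag{A.6}$$
The right side does not depend on $I$, $J$, $\Gamma$ or the seeds.

There are three contributions to $\overline{\mathbb E}\beta_t$.

- Each point is bad with probability at most $\exp(-\alpha^{-1/2})\le\alpha^{1/2}$.
- Pairs with $Z_t(i)=Z_t(j)$ have total weight at most $6K_{t+1}/K_t\le6\alpha^{1/2}$.
- For all other pairs, the lists in $D(i)$ and $D(j)$ are independent. We can therefore bound their contribution by using independent lists for every pair. A point of $D(i)$ and a point of $D(j)$ then have the weighting $\langle\cdot\rangle_{\mathcal Z_{t+1}}$. The weight of pairs that share a piece is at most $K_{t+1}\cdot3b/N\le6\alpha^{1/2}$.

Thus
$$\overline{\mathbb E}\beta_t\le(2nr+6+6n^2r^2)\alpha^{1/2}\le16n^2r^2\alpha^{1/2}.$$

Apply Lemma A.4 to each $i$, taking $\gamma$ to be the sum of $|\operatorname{Cov}(F_I,F_J)|$ over all admissible $t,I,J$. There are $2^n$ pairs $(I,J)$ for each $t$. By (A.6) and Jensen's inequality,
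$$\frac1N\sum_{i\in U}\big|\mathbb E[(F_0-u_i)\xi\Gamma]\big|\le\Big(2^{-n/2}+4^{n+1}\sum_{t=1}^{n-1}\beta_t^{1/2}\Big)^{1/2}.$$
The $\overline{\mathbb E}$-mean of the right side is at most $(2^{-n/2}+16n^22^{-7n})^{1/2}\le2\cdot2^{-n/4}$.

Combine this with (A.5), and with (A.1) for $m=m_n$. We obtain
$$\frac1N\sum_{i\in U}\big|\mathbb E[(x_i-u_i\xi)\Gamma]\big|\le s\rho,\qquad\overline{\mathbb E}\rho\le4\cdot2^{-n/4},\tag{A.7}$$
where $\rho$ is a function of the auxiliary objects that depends neither on $\Gamma$ nor on the seeds.

**Step 5: Covering the stocks.** Repeat the construction independently $\nu=2^{n/8}$ times. Assign each stock to the first repetition whose set $U$ contains it. Its community is determined by that repetition and its finest cell there, and it inherits $u_i$ and $\xi$ from that repetition.

The uncovered stocks form one further community with $u_i=0$ and $\xi=0$. Let $\pi_i=\mathbb P(|C_i|\ge b_n)$. Clusters with fewer than $b_n$ vertices have measure below $1/K_n$, so the uncovered stocks contribute at most
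$$\frac s{K_n}+\frac1N\sum_{i\text{ uncovered}}\pi_i$$
to (A.4). The second term has mean $N^{-1}\sum_i\pi_i(1-\pi_i)^\nu\le1/\nu$.

By (A.7), the left side of (A.4) is at most $s$ times a function of the auxiliary objects whose mean is at most
$$4\nu2^{-n/4}+\frac1\nu+\frac1{K_n}\le6\cdot2^{-n/8}\le\varepsilon .$$
Some realization therefore satisfies (A.4) for all seeds and all $\Gamma$. Finally, $K\le\nu K_1+1$ and $n=O(\log(1/\varepsilon))$. ∎

### A.3. Proof of Theorem 2.2

**Sufficiency.** For $i\in V^{(k)}$, put $u_i=\theta_iP_{kk}$. A co-jump rate cannot exceed a jump rate, so $\theta_i\theta_jP_{kk}\le\theta_j$ for any other $j\in V^{(k)}$. Hence $u_i\le1$.

Choose one hub in each community. Link it to every other member $i$ with probability $\min(u_i,1-1/N)$, and use no other links. Independently of $\omega$, seed the hubs of the communities with $\xi_k=1$. By (2.2), the distance to the given model is $O(1/N)$.

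Multiplying the strength by $1+\eta$ raises each link probability by at most $\eta$. It therefore raises $\chi_N$ by at most $2\eta+o(1)$, and Assumption 4 holds.

**Necessity.** Put $a_i=\theta_i/\theta_{latent}\in[c_1,1]$, where $c_1=c_0/\theta_{latent}$. Write $a(V')=N^{-1}\sum_{i\in V'}a_i$. Since $d\to0$, uniformly over $V'\subset V^{(k)}$ and $V''\subset V^{(\ell)}$,
$$\begin{aligned}\mathbb E\mu(X\cap V')&=a(V')+o(1),\\ \mathbb E[\mu(X\cap V')\mu(X\cap V'')]&=a(V')a(V'')\theta_{latent}P_{k\ell}+o(1).\end{aligned}\tag{A.8}$$
Fix $k$ and let $Y=\mu(X\cap V^{(k)})$. Expanding the square shows that, uniformly over $V'\subset V^{(k)}$,
$$\mathbb E\Big(\mu(X\cap V')-\frac{a(V')}{a(V^{(k)})}Y\Big)^2=o(1).\tag{A.9}$$

Fix $\delta,\eta\in(0,1)$ and positive integers $m,K'$. Draw $m$ landmarks. Split an independent copy of $\omega$ at size $b=\lceil N/K'\rceil$, obtaining at most $K'$ cells with union $U$. Let $R^\circ=(R\setminus X)\cap V^{(k)}$.

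Apply (A.9) to each set $Z\cap V^{(k)}$. On the event $\{Y\ge\delta\}$, it gives
$$\mu(X\cap Z)\ge c_1\delta\,\mu(R^\circ\cap Z)-e_Z,\qquad e_Z\ge0,\qquad\mathbb E\sum_Ze_Z=o(1).$$
Multiply by $\mu(R^\circ\cap Z)/\mu(Z)$ and sum over cells. By Cauchy–Schwarz,
$$\sum_Z\frac{\mu(R^\circ\cap Z)^2}{\mu(Z)}\ge\mu(R^\circ\cap U)^2.$$
A point of $R^\circ$ and a point of $X\cap R$ lie in different clusters. Lemma A.2, (A.1) and (A.2) therefore give
$$c_1\delta\,\mathbb E[\mu(R^\circ\cap U)^2;Y\ge\delta]\le\frac{6m}{K'\eta^2}+6m[\chi_N(1+\eta)-\chi_N(1)]+\frac s{\sqrt m}+o(1).$$

Each $i$ belongs to $U$ with probability $\pi_i=\mathbb P(|C_i|\ge b)$, independently of $(X,R)$. Clusters with fewer than $b$ vertices contribute at most $s/K'$ to $\mu(X)$. Since the diagonal part of $d$ tends to zero, $N^{-1}\sum_i(c_1-\pi_i)_+\le s/K'+o(1)$. Consequently,
$$c_1\mathbb E[\mu(R^\circ);Y\ge\delta]\le\mathbb E[\mu(R^\circ\cap U);Y\ge\delta]+s/K'+o(1).$$
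Let $N\to\infty$, then $K'\to\infty$, and then $\eta\downarrow0$. Assumption 4 and (A.1) give
$$\limsup_N\mathbb E\big[|Y-\mu(R\cap V^{(k)})|;Y\ge\delta\big]\le C_\delta m^{-1/4},$$
where $C_\delta$ does not depend on $m$.

Apply Lemma A.3 to single vertices, with piece size $\lceil N/\sqrt m\rceil$. For large $N$, the variance of $\mu(R\cap V^{(k)})$ given $B$ is at most $8/\sqrt m$ on average. Fixing a suitable $B$ gives constants $y_{N,m}$ with
$$\limsup_N\mathbb E[|Y-y_{N,m}|;Y\ge\delta]\le(C_\delta+3)m^{-1/4}.\tag{A.10}$$

Take any subsequence along which the vector $(\mu(X\cap V^{(k)}))_k$ converges in law and each $a(V^{(k)})$ converges to some $\bar a_k>0$. If $Y',Y''$ are independent copies of the $k$th coordinate of the limit, then (A.10) gives
$$\mathbb E[|Y'-Y''|;Y'>\delta,\,Y''>\delta]\le2(C_\delta+3)m^{-1/4}.$$
Let $m\to\infty$ and then $\delta\downarrow0$. Each coordinate takes only one positive value, so the limit is $(y_k\xi_k)_k$ with constants $y_k$ and binary $\xi_k$.

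By (A.8),
$$y_k\mathbb E\xi_k=\bar a_k,\qquad y_ky_\ell\mathbb E(\xi_k\xi_\ell)=\bar a_k\bar a_\ell\theta_{latent}P_{k\ell}.$$
Solving gives $y_k=\bar a_k\theta_{latent}P_{kk}$ and (2.2). Every subsequence has a further subsequence of this kind, which proves the last assertion. ∎

### A.4. Proof of Proposition 3.1

We measure rows by the norm $N^{-1}\sum_j|\cdot|$. In a DCBM-DMP, the rows of two stocks $i,i'$ in one community are proportional outside columns $i$ and $i'$. Those two columns contribute only $O(1/N)$, because all entries of $\widetilde{\mathbf M}$ lie in $[0,1]$.

**(a)** Take $2D$ source stocks, indexed by $(a,e)\in\{1,\dots,D\}\times\{\pm1\}$. Divide the other stocks equally among the types $v\in\{\pm1\}^D$. Give source $(a,e)$ a one-way link of weight $N$ to every stock with $v_a=e$, and seed a uniformly chosen source. For stocks that are not sources, uniformly in $\lambda\ge1$,
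$$M_{ij}=\frac14\Big(1+\frac{\langle v_i,v_j\rangle}D\Big)+o(1),$$
and each of their rows has mean $1/4+o(1)$.

Let $\varepsilon=1/(60\sqrt D)$. If the distance is at most $\varepsilon$, then at least half of the rows have error at most $2\varepsilon$. Consider two such non-source stocks in one community. Their rows in $\widetilde{\mathbf M}$ are nonnegative and proportional, and their means differ by at most $4\varepsilon+o(1)$. So these rows are within $4\varepsilon+o(1)$ of each other, and the corresponding rows of $\mathbf M$ are within $8\varepsilon+o(1)$.

A sum of $h$ independent signs has mean absolute value at least $\sqrt{h/3}$, by its second and fourth moments. Types that differ in $h\ge D/4$ coordinates therefore have rows at distance at least
$$\frac{\sqrt{h/3}}{2D}-o(1)>\frac1{7\sqrt D}$$
for large $N$. This exceeds $8\varepsilon$, so the two types differ in fewer than $D/4$ coordinates. By Hoeffding's inequality, a Hamming ball of that radius contains at most a fraction $e^{-D/8}$ of the types. Hence $K\ge(1/2-o(1))e^{D/8}$.

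**(b)** Take $D$ disjoint cliques of equal size, with internal weights $N$ and a uniformly chosen seed. Each row of $\mathbf M$ is supported on its own clique and has norm $D^{-2}+o(1)$.

For large $N$, a row of $\widetilde{\mathbf M}$ with error below $0.9D^{-2}$ has more mass inside that clique than outside it, by a fixed margin. Two proportional rows with this property must belong to the same clique. If $K\le D/2$, at least half of the rows therefore have error at least $0.9D^{-2}$. The distance is then at least $0.45D^{-2}>1/(3D^2)$. ∎
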